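\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}

\begin{document}
\title{A Fractal Weyl Law for the Eigenvalues of Products of g-Toeplitz Matrices with Random Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
Let $T_{n,g}(f)=[\hat f_{r-gs}]_{r,s=0}^{n-1}$ with $g\geq2$. The eigenvalues of a product $T_{n,g}(f_1)\cdots T_{n,g}(f_m)$ cluster at zero, so their limiting distribution carries no information on the symbols. We show that this information is carried by the eigenvalues of rank $n^d$, $0<d<1$. The symbols are independent complex Gaussian Fourier series with coefficients of size $|k|^{-\alpha-1/2}$, $\alpha>0$, added to arbitrary smooth functions. On the event that they have no zeros, which has probability one if $\alpha>1/2$, the modulus of the $\lceil n^d\rceil$-th largest eigenvalue converges in probability to a positive limit. Consequently the number of eigenvalues of modulus at least $r$ is $n^{D(r)+o(1)}$ in probability. The exponent $D(r)$ is given by a variational formula involving the entropies of the invariant measures of $x\mapsto g^mx$. It is positive exactly below an explicit radius, and near that radius it is obtained from a Bowen equation.\\

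{\bf AMS SC: 15B05, 15A18, 47B35, 60B20, 37D35}.

\section{Introduction}\label{I}
Let $f$ be an integrable function on $\T=\mathbb R/\mathbb Z$ and let $g$ be a positive integer. The $g$-Toeplitz matrix $T_{n,g}(f)=[\hat f_{r-gs}]_{r,s=0}^{n-1}$ is a finite section of the operator $u(x)\mapsto f(x)u(gx)$, which is the basic step of subdivision algorithms and of multigrid prolongation. For $g=1$ and real $f$, Szeg\H{o}'s theorem says that the eigenvalues are distributed as the values of $f$. For $g\geq2$ the singular values still have a nontrivial distribution \cite{nss}, but the eigenvalues collapse to zero. This was studied for one matrix in \cite{ss,en}, and in \cite{src} for products of two matrices with bounded symbols, under an additional condition on their Fej\'er means.

A cluster at zero does not distinguish one symbol from another. The informative quantity is the one tabulated in \cite{src},
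\[
N_n(r)=\#\{j:\ |\lambda_j(A_n)|\geq r\},\qquad A_n=T_{n,g}(f_1)\cdots T_{n,g}(f_m),
\]
and the results just quoted say only that $N_n(r)=o(n)$. We determine its order of growth for typical symbols of finite smoothness, and we find how this order depends on the symbols.\\

Counting laws with a fractional exponent of dynamical origin are known as fractal Weyl laws. Upper bounds go back to Sj\"ostrand \cite{sj}. For damped waves and damped quantum maps, Anantharaman \cite{an} and Schenck \cite{sch} obtained upper bounds governed by large deviations of the damping; see \cite{afw} for transfer operators. Matching lower bounds are the difficult part. They are known in exactly solvable cases, such as the Walsh model of Nonnenmacher and Zworski \cite{nz}. Random perturbations give two-sided Weyl laws for Toeplitz matrices \cite{cz,bpz,sv}, but these laws count a positive proportion of the eigenvalues and require noise added to the matrix. Here the symbols are drawn once, independently of $n$, and the matrices keep their exact $g$-Toeplitz structure.\\

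Put $G=g^m$ and $F(x)=f_1(x)f_2(gx)\cdots f_m(g^{m-1}x)$, and let
\begin{equation}\label{const}
\rho=\lim_{k\to\infty}\Big\|\prod_{j<k}F(G^j\,\cdot)\Big\|_{L^2}^{1/k},\qquad
\mathcal M=\exp\int_\T\log|F|,\qquad r_*=\rho\,G^{-\alpha-1/2}.
\end{equation}
For the Gaussian symbols of regularity $\alpha$ of Definition \ref{d:sym}, on the event that they have no zeros, we prove the following.
\begin{description}
\item[(1)] For every $0<d<1$, the modulus of the $\lceil n^d\rceil$-th largest eigenvalue of $A_n$ converges in probability to $G^{R(d)}$, where $R$ is given by Definition \ref{d:R}. Hence $N_n(r)=n^{D(r)+o(1)}$ in probability, where $D(r)\in(0,1)$ for $r<r_*$. For $r\geq r_*$ the count is at most $n^{o(1)}$ (Theorem \ref{main}).
\item[(2)] The limit has the form $G^{R(d)}=M(d)\,G^{-1/2-\alpha/(1-d)}$, with $\mathcal M\leq M(d)\leq\rho$. The factor $M(d)$ tends to $\rho$ as $d\to0$ and to Szeg\H{o}'s constant $\mathcal M$ as $d\to1$.
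\item[(3)] For $r$ in an explicit interval below $r_*$,
\[
D(r)=\frac{2t}{2-t}\,\log_G\frac{r_*}{r},\qquad\text{where }t\in(0,2)\text{ solves }P(t)=t\log_G\frac{\rho^2}{r},
\]
and $P(t)$ is the pressure of $|F|^t$ for $x\mapsto Gx$, taken in base $G$ (Theorem \ref{expl}).
\end{description}

The upper bound is a second moment computation in a frame of wave packets, after the packets of low entropy have been discarded. Dyadic frequency decompositions of transfer operators are standard \cite{bt}, and the role of the pressure of the squared weight is familiar from the conjecture of Faure and Weich \cite{fw}. The lower bound uses plurisubharmonicity, a tool brought to resonance counting by Christiansen \cite{ch} and to expanding maps by Bandtlow and Naud \cite{bn}. We use it twice. First, it lets us replace the random series by one built from unitary matrices, for which the eigenvalues can be located once the symbol has been set to zero on a small arc. Second, it lets us remove this hole.\\

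Section \ref{II} contains the definitions and the tools. The main theorem is proved in Section \ref{III}. Section \ref{IV} evaluates the variational formula, Section \ref{V} gives two examples, and Section \ref{VI} lists what remains open.

\section{Definitions and main tools}\label{II}
We fix $g\geq2$, $m\geq1$ and $\alpha>0$, and we write $e_k(x)=e^{2\pi ikx}$ and $L=\log_gn$. Eigenvalues are listed with multiplicity, by decreasing modulus. Constants $C$ do not depend on $n$, and $O(n^{-\infty})$ means $O(n^{-M})$ for every $M$. Complex Gaussian vectors are centered and circularly symmetric.

\begin{definition}\label{d:sym}
The random symbols of regularity $\alpha$ are
\[
f_i=f_i^0+\sum_{k\in\mathbb Z}\sigma_{i,k}\gamma_{i,k}e_k,\qquad c_1\leq\sigma_{i,k}(1+|k|)^{\alpha+1/2}\leq c_2,\qquad 1\leq i\leq m,
\]
where $c_1,c_2>0$, the $f_i^0\in H^{\alpha+1/2}(\T)$ are deterministic, and the $\gamma_{i,k}$ are independent standard complex Gaussians. We denote by $\Omega_0$ the event that no $f_i$ has a zero.
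\end{definition}

The series converge uniformly, almost surely and in mean, and their sums are H\"older continuous of every order below $\min(\alpha,1)$ \cite{ka}. The event $\Omega_0$ has positive probability. If $\alpha>1/2$ it has probability one, because the range of $f_i$ has zero area and the constant term is an independent variable with a density. By the Cameron--Martin theorem, adding $f_i^0$ changes the law to an equivalent one. We may therefore take $f_i^0=0$ in the proofs.\\

To treat all factors at once, let $X=\T\times\mathbb Z_m$, $\tau(x,i)=(gx,i+1)$ and $f(x,i)=f_i(x)$. Let $\mathcal H_n\subset L^2(X)$ consist of the functions with frequencies in $[0,n)$ on each circle, and let $\Pi_n$ be the orthogonal projection onto it. On $\mathcal H_n$ define
\[
\A_n(f)u=\Pi_n(f\cdot u\circ\tau),\quad\text{so that}\quad \A_n(f)^*v=\Pi_n\Lc(\bar fv),\quad \Lc v(x)=\frac1g\sum_{\tau y=x}v(y).
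\]
This matrix is block cyclic with blocks $T_{n,g}(f_i)$. Thus $\det(I-z\A_n(f))=\det(I-z^mA_n)$ and
\begin{equation}\label{cyc}
\log_G|\lambda_j(A_n)|=\log_g|\lambda_{mj}(\A_n(f))|.
\end{equation}
We write $S_k\varphi=\sum_{s<k}\varphi\circ\tau^s$ and $p_k=\prod_{s<k}p\circ\tau^s$. For a word $w$ in the digits $0,\dots,g-1$, the cylinder $[w]$ is the arc of the first circle whose points have a base $g$ expansion beginning with $w$.\\

For a $\tau$-invariant probability $\nu$, let $h(\nu)\in[0,1]$ be its entropy divided by $\log g$. For a continuous $\varphi:X\to\mathbb R$ put
\begin{equation}\label{PB}
P(s)=\max_\nu\Big(h(\nu)+s\int\varphi\,d\nu\Big),\qquad
B(h)=\max_{h(\nu)\geq h}\Big(\int\varphi\,d\nu+\frac{h(\nu)}2\Big),\quad 0\leq h\leq1.
\end{equation}
Let $h_*$ be the largest $h$ with $B(h)=B(0)$. We use the following standard facts \cite{wa,bo}.
\begin{description}
\item[(t1)] $\sum_{\tau^ky=x}g^{sS_k\varphi(y)}=g^{kP(s)+o(k)}$, uniformly in $x$.
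\item[(t2)] Entropy is affine and upper semicontinuous, and $h(\nu)=1$ only for Lebesgue measure. Hence $B$ is continuous, concave and nonincreasing, and by convex duality
\[
B(h)=\inf_{0<s\leq2}\big\{P(s)/s-(1/s-1/2)h\big\}.
\]
\item[(t3)] Given $\nu$ and $\delta>0$, for all large $l\in m\mathbb N$ there are at least $g^{l(h(\nu)-\delta)}$ words $w$ of length $l$ such that $S_l\varphi\geq l(\int\varphi\,d\nu-\delta)$ on $[w]$.
\item[(t4)] If $\varphi$ is H\"older continuous, then $h_*>0$.
\end{description}
When $\varphi=\log_g|f|$, one may equally let $\nu$ in \eqref{PB} run over the invariant measures of $x\mapsto Gx$, with $\log_G|F|$ in place of $\varphi$ and entropy divided by $\log G$. In particular
\begin{equation}\label{B01}
B(0)=\tfrac12P(2)=\log_G\rho+\tfrac12,\qquad B(1)=\log_G\mathcal M+\tfrac12 .
\end{equation}

\begin{definition}\label{d:R}
A schedule consists of a measurable $T$-periodic profile $h:\mathbb R\to[0,1]$ and of windows $[a_i,b_i]$, $i\in\mathbb Z$. The sequences $a_i,b_i$ are nondecreasing, $a_{i+Q}=a_i+T$ and $b_{i+Q}=b_i+T$ for some $Q\geq1$, and $b_{i+1}-a_i\leq1$. The schedule has level $d$ if $\int_{a_i}^{b_i}h\geq d$ for all $i$. Its value is
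\[
\frac1T\Big(\int_0^T(B(h(t))-1)\,dt-\alpha\sum_{i=1}^Q(b_{i+1}-a_i)\Big).
\]
For $0<d<1$, $R(d)=R_\varphi(d)$ is the supremum of the values of the schedules of level $d$.
\end{definition}

The definition has a simple meaning. Time is measured in units of $L$ iterations. A wave packet at frequency $g^j$ occupies a cylinder of length $j$, and each iteration adds one digit. Before the frequency exceeds $n$, a high Fourier coefficient of the symbol must bring it down, and at frequency $g^j$ this costs a factor $g^{-\alpha j}$. A window records the digits that survive such an event. To produce $n^d$ eigenvalues, every window must admit $n^d$ different words.

Clearly $R_\varphi$ increases with $\varphi$, and $R_{\varphi+c}=R_\varphi+c$ for constants $c$. Hence $|R_\varphi-R_{\varphi'}|\leq\|\varphi-\varphi'\|_\infty$.

\begin{lemma}\label{l:R}
\begin{description}
\item[(a)] $B(1)\leq R(d)+1+\alpha/(1-d)\leq B(d/(2-d))$, and $R(d)\to B(0)-1-\alpha$ as $d\to0$.
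\item[(b)] There are a constant $C$, locally bounded in $d$, and numbers $\varepsilon_q>0$ with the following property. Suppose that $a_0\leq\dots\leq a_q$, $b_0\leq\dots\leq b_q$ and a profile $h$ satisfy $b_{i+1}-a_i\leq1+\varepsilon_q$ and $\int_{a_i}^{b_i}h\geq d-\varepsilon_q$. If $\mathcal I\subset\{0,\dots,q-1\}$ contains every $i$ with $a_{i+1}>a_i+\varepsilon_q$, then
\begin{equation}\label{chain}
\int_{b_0}^{b_q}(B(h)-1)\,dt-\alpha\sum_{i\in\mathcal I}(b_{i+1}-a_i)\leq R(d)(b_q-b_0)+C.
\end{equation}
\item[(c)] $R$ is continuous and strictly decreasing on $(0,1)$.
\end{description}
\end{lemma}

\begin{proof}
(a) Take $Q=1$, windows of length $d$, $T=1-d$ and $h\equiv1$. This gives the first inequality. For small $d$, setting $h=0$ outside the windows gives a value tending to $B(0)-1-\alpha$.

In any schedule of level $d$, the lengths $j_i=b_i-a_i$ satisfy $j_i\geq d$ and $b_{i+1}-b_i\leq1-j_i$. Hence $\sum_{i=1}^Q(b_{i+1}-a_i)=T+\sum j_i\geq T/(1-d)$. Also $a_{i+1}-a_i\leq1-d$, so one can select disjoint windows separated by gaps of length at most $1-d$. The mean of $h$ is therefore at least $d/(2-d)$. Concavity of $B$ gives the second inequality, and with it the limit.

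(b) First let $\varepsilon_q=0$. Delete every window whose left endpoint equals that of its predecessor. This changes $b_q$ by at most $1$, and each remaining step is one of those charged in \eqref{chain}. So we may assume that $\mathcal I$ contains all $i$. Put $T=b_q-d-a_0$; the claim is trivial if $T<d$. Otherwise set $h=1$ on $[a_0,a_0+d]$ and on $[b_q-d,b_q]$, insert the window $[a_0,a_0+d]$ in front, and extend with period $T$. This is a schedule of level $d$, and the modifications cost $O(1)$. This proves \eqref{chain}.

For fixed $q$, the approximate statement follows with $C+1$ in place of $C$ by compactness. Indeed, along a sequence of counterexamples we may assume that $\mathcal I$ is constant, the endpoints converge after translation, and the profiles converge weakly. The integral of the concave function $B(h)$ is upper semicontinuous under this convergence.

(c) Let $d'<d$. Moving every $b_i$ to the left by $d-d'$ shows that $R(d')\geq R(d)+\alpha(d-d')$, since $Q/T\geq1$.

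For left continuity, take a schedule of level $d-\varepsilon_q$ and value $V\geq R(d)$. By averaging, there are $q+1$ consecutive windows for which the left side of \eqref{chain}, with all steps charged, is at least $V$ times their duration $b_q-b_0$. Each step costs at least $\alpha d/2$, so the duration is at least a constant times $q$. Thus $V\leq R(d)+O(1/q)$.

For right continuity, fix a schedule of level $d$. By deleting windows that contain a neighbour we may assume that $a_i$ and $b_i$ are strictly increasing. With an arbitrarily small loss we may assume $h\geq h_0>0$. For $0\leq i\leq q$, replace $[a_i,b_i]$ by $[a_i-\epsilon_i,b_i-\epsilon_{i-1}]$, where $\epsilon_i=\epsilon(2/h_0)^i$ and $\epsilon$ is small. The differences $b_{i+1}-a_i$ are unchanged, and all the entropies now exceed $d$. Apply (b) at this higher level, and let $\epsilon\to0$ and then $q\to\infty$.
\end{proof}

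The next lemma provides a function that measures entropy along individual orbits.

\begin{lemma}\label{l:eta}
For each $\delta>0$ there is a continuous $\eta:X\to[0,1]$ such that, for all $k$ and $x$,
\[
\sum_{\tau^ky=x}g^{-S_k\eta(y)}\leq Cg^{\delta k},\qquad S_k\varphi\leq S_k\big(B(\eta)-\eta/2\big)+\delta k+C.
\]
\end{lemma}

\begin{proof}
On the interval $I$ of values of $\int\varphi\,d\nu$, the function
\[
H(\chi)=\max\Big\{h(\nu):\int\varphi\,d\nu=\chi\Big\}=\inf_s\,(P(s)-s\chi)
\]
is continuous. By compactness, a finite set $\mathcal S$ of values of $s$ realizes the infimum within $\delta/4$ for all $\chi\in I$. The distance from $S_l\varphi/l$ to $I$ tends to zero uniformly. Let $\tilde\varphi$ be the point of $I$ nearest to $S_l\varphi/l$, and put $\eta=H(\tilde\varphi)$.

Since $\tilde\varphi+\eta/2\leq B(\eta)$, the second inequality holds for large $l$. Moreover
$g^{-l\eta}\leq g^{\delta l/2}\sum_{s\in\mathcal S}g^{sS_l\varphi-lP(s)}$ for large $l$, so (t1) gives $\sum_{\tau^ly=x}g^{-l\eta(y)}\leq g^{\delta l}$. Finally, by convexity,
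\[
g^{-S_k\eta(y)}\leq\frac1l\sum_{c=0}^{l-1}\ \prod_{t<k,\ t\equiv c\ (l)}g^{-l\eta(\tau^ty)}.
\]
Summing each product over the inverse branches, $l$ steps at a time, proves the first inequality.
\end{proof}

A symbol can be amplified considerably on a well chosen small arc with little effect on $R$.

\begin{lemma}\label{l:hole}
Let $\delta>0$. For every large $l\in m\mathbb N$ there is a word $\mathbf u$ of length $8l$, with no period $\leq4l$, such that $R_{\varphi'}\leq R_\varphi+\delta$ for every continuous $\varphi'\leq\varphi+l\,1_{[\mathbf u]}$.
\end{lemma}

\begin{proof}
Most words of length $8l$ have no period $\leq4l$. By the ergodic theorem, most of them also satisfy $S_{4l}\varphi\leq4l\int\varphi+l/4$ on $[\mathbf u]$, where the integral is against normalized Lebesgue measure. Choose such a word. For $0<s\leq2$ we have $P(s)\geq1+s\int\varphi$, so $sS_{4l}\varphi\leq4l(P(s)-1)+l/2$ on $[\mathbf u]$.

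Fix $s$ and $\delta'>0$, and let $C$ be such that the sum in (t1) is at most $Cg^{k(P(s)+\delta')}$ for all $k$. Expand the product in
\[
\sum_{\tau^ky=x}g^{sS_k\varphi(y)}\prod_{t<k}\big(1+g^{2l}1_{[\mathbf u]}(\tau^ty)\big).
\]
Visits to $[\mathbf u]$ are more than $4l$ steps apart. Each visit before time $k-4l$ prescribes the next $4l$ digits, and so it multiplies the bound by at most $Cg^{2l-4l+l/2}$. At most one visit occurs later. The sum is therefore at most $C_l\,g^{k(P(s)+\delta')}(1+Cg^{-3l/2})^k$. Hence the pressure of $s\varphi'$ is at most $P(s)+2\delta'$ for large $l$. Finitely many values of $s$ realize the infimum in (t2) within $\delta/2$ for all $h$, and the lemma follows.
\end{proof}

Our main object is
\[
\Phi_{n,d}(f)=\frac1\ell\sum_{j\leq\ell}\log_g|\lambda_j(\A_n(f))|,\qquad \ell=m\lceil n^d\rceil .
\]
It satisfies $\Phi_{n,d}(f)\leq\log_g\|f\|_\infty$ and depends on finitely many Fourier coefficients. It is a plurisubharmonic function of them, because $\ell\Phi_{n,d}$ is the logarithm of the spectral radius of the $\ell$-th exterior power of $\A_n(f)$ \cite{ve}.

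\begin{lemma}\label{l:psh}
Let $\Phi$ be a plurisubharmonic function on a finite dimensional space, with at most logarithmic growth.
\begin{description}
\item[(a)] If $\xi_1,\xi_2$ are complex Gaussian vectors with covariances $\Sigma_1\leq\Sigma_2$, then $\E\Phi(\xi_1)\leq\E\Phi(\xi_2)$.
\item[(b)] If $\mathsf G$ is an $N\times N$ matrix with independent standard complex Gaussian entries and $\mathsf U$ is a Haar unitary matrix, then $\E\Phi(\sqrt N\,\mathsf U/3)\leq\E\Phi(\mathsf G)$.
\end{description}
\end{lemma}

\begin{proof}
(a) Write $\xi_2=\xi_1+\xi'$ with $\xi'$ independent of $\xi_1$, and average over $e^{i\theta}\xi'$.

(b) The Gram--Schmidt process gives $\mathsf G=\mathsf U\mathsf R$. Here $\mathsf R$ is upper triangular and independent of $\mathsf U$, its entries are independent, those above the diagonal are complex Gaussian, and $\mathsf R_{jj}^2$ has the Gamma law of parameter $N-j+1$. By (a), deleting the entries above the diagonal does not increase the expectation. The function $x\mapsto\E\Phi(\mathsf U\,\mathrm{diag}(e^{x_j}))$ is convex and nondecreasing in each variable. Since the law of $\mathsf G$ is invariant under permutations of the columns, we may also permute the $\mathsf R_{jj}$ at random. Jensen's inequality now replaces each $\log\mathsf R_{jj}$ by
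\[
\frac1N\sum_j\E\log\mathsf R_{jj}\geq\frac1{2N}\sum_{j=1}^N(\log j-0.58)\geq\log(\sqrt N/3).\qedhere
\]
\end{proof}

\section{Spectral distribution results for the products $\{T_{n,g}(f_1)\cdots T_{n,g}(f_m)\}$}\label{III}

\begin{theorem}\label{main}
Let $g\geq2$, $m\geq1$, $\alpha>0$, and let $f_1,\dots,f_m$ be as in Definition \ref{d:sym}. On $\Omega_0$, let $R$ be the function of Definition \ref{d:R} for $\varphi=\log_g|f|$. Then $R$ is a continuous decreasing bijection of $(0,1)$ onto $(-\infty,\log_Gr_*)$, and the following statements hold on $\Omega_0$.
\begin{description}
\item[(i)] For every $d\in(0,1)$,
\[
|\lambda_{\lceil n^d\rceil}(A_n)|\longrightarrow G^{R(d)}\quad\text{in probability},
\]
and the upper limit of this sequence equals $G^{R(d)}$ almost surely.
\item[(ii)] For every $r>0$,
\[
\frac{\log(1+N_n(r))}{\log n}\longrightarrow D(r)\quad\text{in probability},
\]
where $D(r)=R^{-1}(\log_Gr)$ for $r<r_*$, and $D(r)=0$ for $r\geq r_*$.
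\end{description}
\end{theorem}

The proof rests on two propositions. The first is an upper bound, and it allows the symbols to have zeros.

\begin{proposition}\label{p:up}
Fix $d\in(0,1)$. Almost surely, every continuous $\varphi\geq\log_g|f|$ satisfies $\limsup_n\Phi_{n,d}(f)\leq R_\varphi(d)$.
\end{proposition}

\begin{proof}
Fix a deterministic continuous $\varphi$, numbers $d,\delta\in(0,1)$, and put $\log_gr=R(d)+(B(0)+1-R(d))\delta$. We shall prove that, almost surely on $\{|f|<g^\varphi\}$, for large $n$,
\begin{equation}\label{jensen}
\sum_j\log^+\big(|\lambda_j(\A_n(f))|/r\big)\leq n^{d+2\delta}.
\end{equation}
This gives $\Phi_{n,d+3\delta}(f)\leq\log_gr+o(1)$. The proposition then follows from the continuity of $R$, by using a countable dense set of functions $\varphi$.

Write $f=p+\xi$, where $p$ is the part with frequencies $|k|\leq n^{d/2}$. Almost surely on the event considered, $|p|\leq g^\varphi$ and $\|\xi\|_\infty\leq1$ for large $n$. We condition on a $p$ with $|p|\leq g^\varphi$, and we take $\eta$ from Lemma \ref{l:eta}.

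\emph{Step 1: wave packets.} Let $\varrho(s)$ be the distance from $s$ to $\Gamma=\{0\}\cup\{ng^{l}:l\in\mathbb Z\}$, so that $\varrho(gs)=g\varrho(s)$. Take a smooth Whitney partition $\sum_I\omega_I^2=1$ of $(0,n)\setminus\Gamma$. Each $\omega_I$ is supported in an open interval $I$ of length $g^j$ on which $10g^j\leq\varrho\leq Cg^j$, the intervals have bounded overlap, and $|\omega_I^{(M)}|\leq C_Mg^{-jM}$. Keep the $O(L^2)$ intervals with $g^j\geq n^d$. For each of them and each $x\in(g^{-j}\mathbb Z/\mathbb Z)\times\mathbb Z_m$, define on the circle containing $x$
\[
\psi(y)=g^{-j/2}\sum_s\omega_I(s)e_s(y-x),\qquad \kappa_\psi(y)=g^j(1+g^j|y-x|)^{-M},
\]
and extend both by zero. For any fixed $M\geq2$ we have $|\psi|\leq Cg^{-j/2}\kappa_\psi$, $\int\kappa_\psi\leq C$ and $\sum_x\kappa_\psi\leq Cg^j$. The sum over $x$ of the operators $\langle\cdot,\psi\rangle\psi$ is the Fourier multiplier $\omega_I^2$.

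Call $\psi$ good if $S_j\eta(x)\geq dL$. By Lemma \ref{l:eta}, each $I$ has at most $Cn^{d+\delta}$ packets that are not good. Let $\Psi$ be the matrix whose columns are the good packets. Then $\|\Psi\|\leq1$ and $\mathrm{rank}(I-\Psi\Psi^*)\leq CL^2n^{d+\delta}$.

Let $\A_0$ be $\A_n(p)$ with the columns of frequency below $2n^{d/2}$ set to zero. It multiplies frequencies by at least $3/2$, so it is nilpotent of order $O(L)$. Put
\[
\A'=\A_0+\Psi\Psi^*\A_n(\xi),\qquad W(z)=z\Psi^*\A_n(\xi)(I-z\A_0)^{-1}\Psi .
\]
The frequencies of $p_k\cdot\psi\circ\tau^k$ lie in $g^kI^+$, where $I^+$ is the $n^{d/2}$-neighbourhood of $I$. This interval does not meet $\Gamma$, so it lies entirely inside or entirely outside $[0,n)$. Thus, according to $I$ and $k$, either $\A_0^{k-1}\psi=0$, or $\A_0^{k-1}\psi=p_{k-1}\cdot\psi\circ\tau^{k-1}$ and $j+k\leq L+1$.

\emph{Step 2: second moments.} Let $U=\sum c_\psi\psi$ involve a single interval $I$, and let $\psi'$ be a packet with parameters $I',j'$. If $\A_0^{k-1}U\neq0$, then
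\[
\langle\A_n(\xi)\A_0^{k-1}U,\psi'\rangle=\int\xi v,\qquad v=(p_{k-1}\circ\tau)(U\circ\tau^k)\overline{\psi'},
\]
and $|U|^2\leq C\sum|c_\psi|^2\kappa_\psi$ by the Cauchy--Schwarz inequality.

Call the step hard if $|j+k-j'|>C_0$, and soft otherwise. The function $\varrho$ is $1$-Lipschitz, and it has size $g^{j+k}$ on $g^kI^+$ and size $g^{j'}$ on $I'$. So if the constant $C_0$ is large, all frequencies of $v$ in a hard step have size at least $g^{j+k}/C$. This gives $\E|\int\xi v|^2\leq Cg^{-(2\alpha+1)(j+k)}\|v\|_2^2$. In a soft step we use
\[
\E\Big|\int\xi v\Big|^2\leq Cn^{-\alpha d}\|v\|_1^2\leq Cn^{-\alpha d}\|\psi'\|_1\int|p_{k-1}\circ\tau|^2|U\circ\tau^k|^2|\psi'| .
\]
Put $\vartheta=g^{-2\alpha(j+k)}$ for hard steps and $\vartheta=n^{-\alpha d}$ for soft ones. There are $O(L^3)$ pairs $(I,k)$. Hence, for $|z|=1/r$ and any deterministic vector $c$,
\begin{gather*}
\E|(W(z)c)_{\psi'}|^2\leq CL^3\sum_{\psi}\sum_{1\leq k\leq L+1-j}V_k(\psi',\psi)|c_\psi|^2,\\
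V_k(\psi',\psi)=r^{-2k}\vartheta\,g^{-j-k}\int g^{2S_k\varphi(y)}\kappa_\psi(\tau^ky)\kappa_{\psi'}(y)\,dy .
\end{gather*}
The matrix $W$ is complex linear in $\xi$. For standard complex Gaussians one has $\E|\sum a_{l_1\dots l_q}\gamma_{l_1}\cdots\gamma_{l_q}|^2\leq q!\sum|a_{l_1\dots l_q}|^2$. So, at the price of a factor $q!$, we may replace the factors of $W^q$ by independent copies. Iterating the last estimate then gives
\begin{equation}\label{paths}
\E\|W(z)^q\|_{HS}^2\leq q!\,(CL^3)^q\sum_{\psi_0,\dots,\psi_q}\ \sum_{k_0,\dots,k_{q-1}}\ \prod_{i<q}V_{k_i}(\psi_{i+1},\psi_i).
\end{equation}

\emph{Step 3: each path gives a chain of windows.} Let $x_i,j_i$ be the parameters of $\psi_i$, and let $y_i$ be the integration variable in the $i$-th factor. Fix $q$, then $\varepsilon\leq\varepsilon_q/(4q)$, and then $M$ large. Up to an error $n^{Cq-M\varepsilon}$ in \eqref{paths}, we may restrict to
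\[
|\tau^{k_i}y_i-x_i|\leq n^\varepsilon g^{-j_i},\qquad |y_i-x_{i+1}|\leq n^\varepsilon g^{-j_{i+1}}.
\]
Define
\[
t_0=0,\quad t_{i+1}=t_i+k_i,\qquad a_0=-j_0,\quad a_{i+1}=\max(a_i,t_{i+1}-j_{i+1}).
\]
Put $z_t=\tau^{-t}x_0$ for $a_0<t\leq0$, and $z_t=\tau^{t_{i+1}-t}y_i$ for $t_i<t\leq t_{i+1}$.

By uniform continuity, $|x-y|\leq n^\varepsilon g^{-j}$ implies $|S_s\eta(x)-S_s\eta(y)|\leq2\varepsilon L$ for $s\leq j\leq L$ and large $n$. By induction on $i$ we obtain
\[
\Big|S_s\eta(x_i)-\sum_{t_i-s<t\leq t_i}\eta(z_t)\Big|\leq4i\varepsilon L\qquad(0\leq s\leq t_i-a_i).
\]
Either $t_i-a_i=j_i$, and we can use the goodness of $\psi_i$, or the window $(a_i,t_i]$ contains the previous one. Hence $\sum_{a_i<t\leq t_i}\eta(z_t)\geq(d-\varepsilon_q)L$ for all $i$. Moreover $t_{i+1}-a_i\leq j_i+k_i\leq L+1$, and $a_{i+1}\leq a_i+C_0$ in a soft step. Lemma \ref{l:R}(b), applied to the windows $[a_i/L,t_i/L]$ and the profile $\eta(z_{\lceil tL\rceil})$, yields
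\[
\sum_iS_{k_i}(B(\eta)-1)(y_i)-\alpha\sum_{\rm hard}(j_i+k_i)\leq R(d)t_q+CL .
\]
Multiply this by $1-\delta$, and bound the remaining fraction $\delta$ of the first sum using $B(\eta)\leq B(0)$. Each hard step keeps a spare factor $g^{-2\delta\alpha(j_i+k_i)}\leq n^{-\delta\alpha d}$. By the choice of $r$,
\begin{equation}\label{pointwise}
\prod_{i<q}r^{-2k_i}\vartheta_i\,g^{2S_{k_i}(B(\eta)-1)(y_i)+3\delta k_i}\leq n^{C-\delta\alpha dq},
\end{equation}
with $C$ independent of $q$.

By the second inequality of Lemma \ref{l:eta}, the integrand in \eqref{paths} is at most $C^qg^{j_q-j_0}$ times the product in \eqref{pointwise} times
\[
\prod_{i<q}g^{(1-\delta)k_i-S_{k_i}\eta(y_i)}\,\kappa_{\psi_i}(\tau^{k_i}y_i)\,g^{-j_{i+1}}\kappa_{\psi_{i+1}}(y_i).
\]
By the first inequality of that lemma, the $i$-th factor here is $O(L^3)$ after summation over $\psi_{i+1},k_i$ and integration in $y_i$. There are $O(n)$ choices of $\psi_0$. Therefore
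\[
\E\|W(z)^q\|_{HS}^2\leq n^{C-\delta\alpha dq+o(1)},
\]
again with $C$ independent of $q$.

\emph{Step 4: conclusion.} Choose $q$ so that the last bound is at most $n^{-3}$. The polynomial $W(z)^q$ has degree $O(L)$. Parseval's identity, Markov's inequality and the Borel--Cantelli lemma show that, almost surely for large $n$, $\|W(z)^q\|\leq1/2$ on the whole disc $|z|\leq1/r$. On this disc $I-z\A'$ is then invertible, and its inverse has norm at most $n^C$. Now write
\[
\det(I-z\A_n(f))=\det(I-z\A')\,\det\big(I-z(I-z\A')^{-1}(\A_n(f)-\A')\big).
\]
The first factor has no zeros in the disc. The second has modulus at most $\exp(CL^3n^{d+\delta})$, by the rank bound of Step 1. Jensen's formula gives \eqref{jensen}.
\end{proof}

The second proposition is a lower bound for symbols with a hole. Fix a smooth $\beta:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[g^{-2},2g^{-2}]$. For a word $w$ ending in $01$, let $\beta_w$ be the affine copy of $\beta$ that equals $1$ on $[w]$ and is supported in the cylinder of $w$ with its last two digits removed.

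\begin{proposition}\label{p:low}
Let $p\in C^\infty(X)$ have no zeros, and let $\varphi=\log_g|p|$, $0<d<1$ and $0<\delta<1/8$. Let $\xi$ be a centered random series as in Definition \ref{d:sym}. If $l\in m\mathbb N$ is large enough, $\mathbf u$ is any word of length $8l$ with no period $\leq4l$, and $p^\circ=p\,(1-\beta_{\mathbf u01})$, then
\[
\liminf_n\E\,\Phi_{n,d}(p^\circ+\xi)\geq R_\varphi(d)-4\delta .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a normalized schedule.} By Lemma \ref{l:R}(c), there is a schedule of level greater than $d$ and value $V>R(d)-\delta$. We modify it without decreasing its value. Raise $h$ to at least $h_*>0$. Delete windows until the $a_i$ are strictly increasing. Move the $b_i$ to the left so that all windows have the same entropy, still greater than $d$; the $b_i$ are then strictly increasing. Contract time slightly, so that $b_{i+1}-a_i<1$. The points $a_i,b_i$ cut the line into segments $\sigma$, and by concavity we may take $h$ equal to a constant $h_\sigma$ on each. Since $h_\sigma\geq h_*$, some invariant measure has entropy $h_\sigma$ and $\int\varphi\,d\nu=B(h_\sigma)-h_\sigma/2$.

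Let $\varepsilon>0$ be small in terms of this schedule and of $\delta$. Choose a periodic family of rational numbers $\pi_\sigma$ with
\[
(1-2\varepsilon)h_\sigma|\sigma|<\pi_\sigma<(1-\varepsilon)h_\sigma|\sigma|,
\]
whose sums over the windows are all equal. This is possible because the linear conditions have rational coefficients. The common sum exceeds $d$.

\emph{Step 2: words.} By (t3), for large $l$ and each $\sigma$ there are at least $g^{(1-\varepsilon)h_\sigma l}$ blocks of length $l$ with three properties: they end in $01$, they are not subwords of $\mathbf u$, and $S_l\varphi\geq l(B(h_\sigma)-h_\sigma/2-\varepsilon)$ on their cylinders. Indeed, changing two final digits changes $S_l\varphi$ by $O(1)$, and $\mathbf u$ has at most $8l$ subwords of length $l$. Choose also distinct words $\mathbf v_1,\dots,\mathbf v_Q$ of length $l$ that begin with $01$ and are not subwords of $\mathbf u$. Indices $i$ are read modulo $Q$.

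Round the numbers $La_i$ and $Lb_i$, periodically, to multiples $\tilde a_i,\tilde b_i$ of $l$, keeping equal endpoints equal. Put
\[
k_i=\tilde a_{i+1}-\tilde a_i,\quad j_i=\tilde b_i-\tilde a_i,\quad J_i=\tilde b_{i+1}-\tilde a_i,\quad T_n=\sum_{i=1}^Qk_i=\sum_{i=1}^Q(J_i-j_i).
\]
Fill each rounded segment with its blocks, except that a segment starting at $\tilde a_i$ begins with $\mathbf u\mathbf v_i$. Retain exactly $2^{\pi_\sigma n'}$ of the resulting words, where $n'=\log_2n+O(1)$ is a multiple of all the denominators.

In any concatenation of these words, $\mathbf u$ occurs only at the positions $\tilde a_i$. Indeed, an occurrence cannot contain a whole block or a whole $\mathbf v_i$. So it is shifted by less than $l$ from an inserted copy of $\mathbf u$, and the shift is zero because $\mathbf u$ has no short period.

Let $\mathcal W_i$ be the set of concatenations over $[a_i,b_i]$, and $\mathcal Y_i$ the set of those over $[a_i,b_{i+1}]$. All the $\mathcal W_i$ have the same cardinality $N$, and $N\geq m\lceil n^d\rceil$ for large $n$. Each $y\in\mathcal Y_i$ has a prefix $w\in\mathcal W_i$ and a suffix $w'\in\mathcal W_{i+1}$. The pairs $(w,w')$ that occur are those that agree on the overlap of the two windows. They form a disjoint union of complete bipartite graphs, with both sides of the same size $N_i$. Each pair comes from the same number $c_i$ of words $y$, and $c_i=1$ unless there is a gap between the windows. The product $N_ic_i$ is the number of concatenations over $[a_i,a_{i+1}]$, and $N_i\leq g^{J_i-j_i}$.

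\emph{Step 3: replacing $\xi$.} Put $\omega=\lceil n^\varepsilon\rceil$, so that $\omega g^{J_i}=o(n)$. Let $\phi_w=\beta_we_{\omega g^{|w|}}$, where $|w|$ is the length of $w$, and define $\phi_y$ in the same way. For $y\in\mathcal Y_i$ with prefix $w$, define $\zeta_y$ by
\[
\overline{\zeta_y}=\frac{g^{k_i}\phi_y}{\phi_w\cdot\overline{p_{k_i-1}}\circ\tau}
\]
on the support of $\phi_y$, where $|\phi_w|=1$, and by zero elsewhere. The $\zeta_y$ have disjoint supports of length $O(g^{-J_i})$. Their derivatives of order $M$ are bounded by $C_M(\omega g^{J_i})^MZ_i$, where
\[
\log_nZ_i=\int_{a_i}^{a_{i+1}}\big(1-B(h)+h/2\big)\,dt+O(\varepsilon).
\]
By interpolation between Sobolev norms of integer order,
\begin{equation}\label{bessel}
\Big\|\sum_{y\in\mathcal Y_i}s_y\zeta_y\Big\|_{H^{\alpha+1/2}}\leq C\omega^{\alpha+1/2}g^{\alpha J_i}Z_i\Big(\sum|s_y|^2\Big)^{1/2}.
\end{equation}
Define $\mu_i$ by
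\[
\log_n\mu_i=\int_{a_i}^{a_{i+1}}(B(h)-1-\delta)\,dt-\alpha(b_{i+1}-a_i).
\]
For small $\varepsilon$ we have $\mu_i(N_ic_i)^{-1/2}\omega^{\alpha+1/2}g^{\alpha J_i}Z_i\to0$. Let $\mathsf G^{(i)}_{w'w}$ be independent standard complex Gaussians, one for each pair that occurs. By \eqref{bessel}, the series
\[
\sum_{i=1}^Q\frac{3\mu_i}{c_i\sqrt{N_i}}\sum_{y\in\mathcal Y_i}\mathsf G^{(i)}_{w'w}\zeta_y
\]
has smaller covariance than $\xi$ for large $n$. Apply Lemma \ref{l:psh}(a), and then Lemma \ref{l:psh}(b) to each square block. We find that $\E\Phi_{n,d}(p^\circ+\xi)$ is at least an average of $\Phi_{n,d}(p^\circ+\zeta)$, where
\[
\zeta=\sum_{i=1}^Q\zeta^{(i)},\qquad \overline{\zeta^{(i)}}=\frac{\mu_i}{c_i}\sum_{y\in\mathcal Y_i}\mathsf U^{(i)}_{w'w}\overline{\zeta_y},
\]
and the $\mathsf U^{(i)}$ are unitary $N\times N$ matrices supported on the pairs that occur.

Put $\lambda_0=(\mu_1\cdots\mu_Q)^{1/T_n}$, so that $\log_g\lambda_0\to V-\delta$. It remains to show that, for large $n$ and all such $\mathsf U^{(i)}$, the matrix $\mathcal B=\A_n(p^\circ+\zeta)^*$ has at least $N$ eigenvalues of modulus at least $\lambda_0g^{-2\delta}$. All estimates below are uniform in the $\mathsf U^{(i)}$.

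\emph{Step 4: eigenfunctions before truncation.} Write $\Lc_\circ v=\Lc(\overline{p^\circ}v)$ and $\widetilde{\mathcal B}v=\Lc_\circ v+\Lc(\bar\zeta v)$. Let $y\in\mathcal Y_i$. For $0<k<k_i$, the image under $\tau^k$ of the support of $\zeta_y$ avoids $[\mathbf u]$, so there $p^\circ=p$ and $\zeta=0$. For $k=k_i$ it lies in $[\mathbf u\mathbf v_{i+1}]$, where $p^\circ=0$. Consequently
\begin{equation}\label{exact}
\Lc_\circ^{k_i}\Lc(\overline{\zeta^{(i)}}v)=0\ \text{ for all }v,\qquad
\widetilde{\mathcal B}^{k_i}\phi_w=\mu_i\sum_{w'}\mathsf U^{(i)}_{w'w}\phi_{w'}\quad(w\in\mathcal W_i).
\end{equation}
The $\phi_w$, $w\in\mathcal W_1$, are orthogonal with equal norms, and $\widetilde{\mathcal B}^{T_n}$ acts on their span as $\lambda_0^{T_n}$ times a unitary operator. Take an orthonormal basis of eigenvectors $\phi$, with eigenvalues $\lambda^{T_n}$. Then
\[
v_\phi=\sum_{k<T_n}\lambda^{-k}\widetilde{\mathcal B}^k\phi
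\]
is an eigenfunction of $\widetilde{\mathcal B}$ with eigenvalue $\lambda$, and $|\lambda|=\lambda_0$. Its norm is at most $n^C$, and it equals $\phi$ on $[\mathbf u\mathbf v_1]$.

The truncation hardly affects these functions. For $0\leq s<n$ and $1\leq k\leq k_i$, the function $\Lc_\circ^{k-1}\Lc(\overline{\zeta_y}e_s)$ is supported on one short arc. There it has the form $A(x)e^{2\pi i\Omega x}$, with
\[
\Omega=g^{-k}(\omega g^{J_i}-\omega g^{j_i}+s),\qquad |A^{(M)}|\leq C_Mn^Cg^{M(J_i-k)}.
\]
The distance from $\Omega$ to the complement of $[0,n)$ is at least $\omega g^{J_i-k}/2$. Integration by parts shows that $I-\Pi_n$ maps this function to one that is $O(n^{-\infty})$ in $C^1$. The same holds for the $\phi_w$. In particular
\begin{equation}\label{quasi}
(I-\Pi_n)v_\phi=O(n^{-\infty}),\qquad(\mathcal B-\lambda)\Pi_nv_\phi=O(n^{-\infty}).
\end{equation}

\emph{Step 5: a resolvent bound.} Since $\mathcal B$ is not normal, \eqref{quasi} alone does not produce eigenvalues. We claim that for some $r\in[\lambda_0g^{-2\delta},\lambda_0g^{-\delta}]$,
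\begin{equation}\label{res}
\|(I-z\mathcal B)^{-1}\|\leq n^C\qquad(|z|=1/r).
\end{equation}

First consider $\mathcal B_0=\Pi_n\Lc_\circ$ on $\mathcal H_n$. For each positive integer $s$,
\[
\|\Lc_\circ v\|_{H^s}\leq g^{-s}\|p\|_\infty\|v\|_{H^s}+C_s\|v\|_{H^{s-1}}.
\]
Fix $s$ large. In the $H^s$ norm, uniformly in $n$, we can then write $\mathcal B_0=\mathcal B'+\mathcal B''$, where $\mathcal B'$ has bounded rank and norm and $\|\mathcal B''\|\leq\lambda_0/(4g)$. The functions $\det(I-z(I-z\mathcal B'')^{-1}\mathcal B')$ form a normal family on a fixed disc that contains all the circles considered, and they equal $1$ at $z=0$. So they are bounded away from zero on some circle $|z|=1/r$, with $r$ in the stated range. On this circle $(I-z\mathcal B_0)^{-1}$ is bounded in $H^s$, and hence by $n^C$ in $L^2$.

Now let $(I-z\mathcal B)v=e$, with $v\in\mathcal H_n$ and $|z|=1/r$. Put
\[
\mathcal Kv=\sum_{i=1}^Q\sum_{k=1}^{k_i}z^k\Lc_\circ^{k-1}\Lc(\overline{\zeta^{(i)}}v).
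\]
By \eqref{exact}, $(I-z\Lc_\circ)\mathcal Kv=z\Lc(\bar\zeta v)$. By Step 4, $(I-\Pi_n)\mathcal Kv=O(n^{-\infty})\|v\|$. Therefore
\begin{equation}\label{K}
v=\mathcal Kv+e',\qquad \|e'\|_{C^1}\leq n^C\|e\|+O(n^{-\infty})\|v\|.
\end{equation}
For $w\in\mathcal W_i$, let $V_w$ be the function $v/\phi_w$ on $[w]$, written in the affine coordinate $t\in[0,1]$. On $[w']$, with $w'\in\mathcal W_{i+1}$, only the term of $\mathcal Kv$ with indices $i$ and $k_i$ is nonzero. So \eqref{K} reads
\[
V_{w'}(t)=z^{k_i}\frac{\mu_i}{c_i}\sum_{y}\mathsf U^{(i)}_{w'w}\,V_w\big(t_y+g^{j_i-J_i}t\big)+O(n^C\|e'\|_{C^1})\quad\text{in }C^1.
\]
Here $y$ runs over the words with suffix $w'$, $w$ is the prefix of $y$, and $t_y$ is the coordinate of the left end of $[y]$ in $[w]$.

Differentiate this relation, and use $\sum_w|\mathsf U^{(i)}_{w'w}|\leq\sqrt{N_i}\leq g^{(J_i-j_i)/2}$. Over one period, the maximum of the derivatives is multiplied by at most $(\lambda_0/r)^{T_n}g^{-T_n/2}\leq1/2$. Hence all the $V_w'$ are $O(n^C\|e'\|_{C^1})$. The vectors $V^{(i)}=(V_w(0))_{w\in\mathcal W_i}$ then satisfy
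\[
V^{(i+1)}=z^{k_i}\mu_i\mathsf U^{(i)}V^{(i)}+O(n^C\|e'\|_{C^1}).
\]
Over one period the multiplier is a unitary matrix times $(\lambda_0/r)^{T_n}\geq2$. So the $V^{(i)}$ are also $O(n^C\|e'\|_{C^1})$. Since $\mathcal Kv$ depends only on the $V_w$, \eqref{K} gives $\|v\|\leq n^C\|e\|+O(n^{-\infty})\|v\|$. This proves \eqref{res}.

Finally, let $\mathcal Q$ be the Riesz projection of $\mathcal B$ for the disc of radius $r$. Since $|\lambda|=\lambda_0\geq g^\delta r$, its contour integral together with \eqref{quasi} and \eqref{res} gives $\mathcal Q\Pi_nv_\phi=O(n^{-\infty})$. The restrictions of the $v_\phi$ to $[\mathbf u\mathbf v_1]$ are orthonormal. Thus $I-\mathcal Q$ is injective on the $N$-dimensional span of the $\Pi_nv_\phi$, and $\mathcal B$ has at least $N$ eigenvalues of modulus greater than $r$.
\end{proof}

It remains to remove the hole.

\begin{proof}[Proof of Theorem \ref{main}]
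The assertion about $R$ follows from Lemma \ref{l:R} and \eqref{B01}. Fix $d$. We write $\Phi_n=\Phi_{n,d}$, and $R_p=R_{\log_g|p|}(d)$ for a function $p$ without zeros. We first show that $\Phi_n(f)\to R_f$ in probability on $\Omega_0$.

Fix $c_0>0$ and an integer $K\geq2$. On a larger probability space, write $\gamma_{i,k}=\sqrt{1-K^{-2}}\,\gamma'_{i,k}+K^{-1}\gamma''_{i,k}$ for $|k|\leq K$, with independent standard Gaussians. This gives $f=p+\xi$, where the trigonometric polynomial $p$ collects the $\gamma'_{i,k}$, and $\xi$ is an independent series as in Definition \ref{d:sym}. The number $\epsilon_K=2\E\|\xi\|_\infty/c_0$ tends to zero as $K\to\infty$.

Condition on $p$, and assume $\min|p|\geq c_0$. Given $0<\delta<1/8$, take $l$ large and $\mathbf u$ as in Lemma \ref{l:hole}, and put $\theta=\beta_{\mathbf u01}$. The Cameron--Martin norm of $p\theta$ for $\xi$ is at most $C_{p,K}\,g^{8l(\alpha+1/2)}$. Split $\xi$ into two independent copies of $\xi/\sqrt2$, and separate from the first its component along $p\theta$. This gives, in law,
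\[
\xi=-\mathsf t\,p\theta+\xi_1+\xi_2,
\]
with independent terms, where $\xi_2$ has the law of $\xi/\sqrt2$. The scalar complex Gaussian $\mathsf t$ satisfies
\begin{equation}\label{logt}
\E\log^+(2/|\mathsf t|)\leq8l(\alpha+1/2)\log g+C_{p,K}.
\end{equation}
Consider the subharmonic functions
\[
v_n(t)=\E\,\Phi_n\big(p(1-t\theta)+\xi_1+\xi_2\big),\qquad t\in\mathbb C.
\]
They are locally bounded above, uniformly in $n$, and $\E[\Phi_n(f)\mid p]=\E v_n(\mathsf t)$. By Lemma \ref{l:psh}(a) and Proposition \ref{p:low},
\[
\liminf v_n(1)\geq R_p-4\delta .
\]

For $|t|\leq g^l-1$, the symbol in $v_n(t)$ has modulus at most
\[
|p|\,\big(1+(g^l-1)\theta\big)\,\big(1+\|\xi_1+\xi_2\|_\infty/c_0\big),
\]
and $\E\|\xi_1+\xi_2\|_\infty\leq\E\|\xi\|_\infty$. Since $\mathsf t$ has a positive density, Proposition \ref{p:up} applies to this symbol for almost every $p$ and almost every $t$. By Lemma \ref{l:hole} and Fatou's lemma, $\limsup v_n(t)\leq R_p+\delta+\epsilon_K$ for almost every such $t$. The submean inequality makes this bound uniform on $|t|\leq g^l/2$.

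Thus, for large $n$, the superharmonic function $w_n=R_p+2\delta+\epsilon_K-v_n$ is nonnegative on $|t|\leq g^l/2$, and $w_n(1)\leq7\delta+\epsilon_K$. Let $\bar w_n(s)$ be its mean on the circle $|t|=s$. The Poisson inequality gives $\bar w_n(2)\leq3w_n(1)$. The function $\bar w_n$ is concave and nonincreasing in $\log s$, and it is nonnegative at $s=g^l/2$. Hence
\[
\bar w_n(s)\leq3(7\delta+\epsilon_K)\Big(1+\frac{\log^+(2/s)}{\log(g^l/4)}\Big)\qquad(s>0).
\]
By \eqref{logt}, for large $l$ this gives $\E w_n(\mathsf t)\leq C_\alpha(\delta+\epsilon_K)$, where $C_\alpha$ depends only on $\alpha$. Letting $\delta\to0$, we obtain
\[
\liminf\E[\Phi_n(f)\mid p]\geq R_p-C_\alpha\epsilon_K .
\]
Proposition \ref{p:up} and Fatou's lemma also give $\limsup\E[(\Phi_n(f)-R_p)^+\mid p]\leq\epsilon_K$. Therefore
\[
\limsup\E\big[\,|\Phi_n(f)-R_p|\bigm|p\,\big]\leq(C_\alpha+2)\epsilon_K
\]
almost surely on $\{\min|p|\geq c_0\}$. As $K\to\infty$, $\|f-p\|_\infty\to0$ in probability, so $R_p\to R_f$ in probability on $\{\min|f|\geq2c_0\}$. Markov's inequality shows that $\Phi_n(f)\to R_f$ in probability on this event. Letting $c_0\to0$ gives the same on $\Omega_0$.

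Now put $\ell=m\lceil n^d\rceil$ and $\ell'=m\lceil n^{d'}\rceil$, with $d<d'<1$. Then
\[
\log_g|\lambda_\ell(\A_n(f))|\leq\Phi_{n,d}(f),\qquad
\Phi_{n,d'}(f)\leq\frac{\ell}{\ell'}\log_g\|f\|_\infty+\Big(1-\frac{\ell}{\ell'}\Big)\log_g|\lambda_\ell(\A_n(f))| .
\]
Together with \eqref{cyc} and the continuity of $R$, these inequalities prove the convergence in (i). The upper limit is almost surely at most $G^{R(d)}$ by Proposition \ref{p:up}, and it is attained along an almost surely convergent subsequence. Finally, (ii) follows by applying (i) to a fine finite grid of values of $d$, because $R$ is strictly decreasing.
\end{proof}

\section{Explicit form of the limit}\label{IV}
Throughout this section we work on $\Omega_0$, with $\varphi=\log_g|f|$. Write $G^{R(d)}=M(d)\,G^{-1/2-\alpha/(1-d)}$. Lemma \ref{l:R}(a) and \eqref{B01} give item (2) of the introduction:
\[
\mathcal M\leq M(d)\leq\rho,\qquad M(0+)=\rho,\qquad M(1-)=\mathcal M .
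\]
For small $d$, the optimal schedule has disjoint, equally spaced windows, and $R$ can be computed.

\begin{theorem}\label{expl}
If $0<d\leq d_*=h_*^2/(1+h_*)$, then
\begin{equation}\label{small}
R(d)=\log_Gr_*-\Lambda,\qquad \Lambda=\min_{d<h\leq1}\frac{d\,(\alpha+B(0)-B(h))}{h-d}.
\end{equation}
Consequently, for $G^{R(d_*)}\leq r<r_*$,
\[
D(r)=\frac{2t}{2-t}\log_G\frac{r_*}r,
\]
where $t$ is the unique solution in $(0,2)$ of $P(t)=t\log_G(\rho^2/r)$.
\end{theorem}

\begin{proof}
Put $c(h)=B(0)-B(h)$, which vanishes on $[0,h_*]$. The minimum in \eqref{small} is attained at some $h\geq h_*$, and $\Lambda\leq d\alpha/(h_*-d)\leq\alpha h_*$. Take $Q=1$, windows of length $j=d/h\leq1/2$ and $T=1-j$. Let the profile be $h$ on the windows and $0$ elsewhere. This schedule has value $B(0)-1-\alpha-\Lambda$.

Conversely, take any schedule of level $d$. We may raise its profile to at least $h_*$, and move each $a_i$ to the right until the window has entropy exactly $d$. Then $d\leq j_i=b_i-a_i\leq d/h_*$. Put $k_i=b_{i+1}-b_i\leq1-j_i$. We must show that
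\begin{equation}\label{need}
\Lambda\sum_{i=1}^Qk_i\leq\int_0^Tc(h)\,dt+\alpha\sum_{i=1}^Qj_i .
\end{equation}
Integrating $\Lambda(h-d)\leq d(\alpha+c(h))$ over the $i$-th window gives $\Lambda k_i\leq\alpha j_i+\int_{a_i}^{b_i}c(h)$. We use this for the indices with $a_{i+1}\geq b_i$, whose windows have disjoint interiors. For the other indices, $k_i<j_{i+1}\leq d/h_*$, so $\Lambda k_i\leq\alpha d\leq\alpha j_i$. This proves \eqref{need}, and hence \eqref{small}.

Now let $r=G^{R(d)}$, so that $\Lambda=\log_G(r_*/r)$, and put $s=d/\Lambda$. Formula \eqref{small} says that
\[
\max_\nu\Big((1+s/2)h(\nu)+s\int\varphi\,d\nu\Big)=s\,(\alpha+\Lambda+B(0))=s\log_G(\rho^2/r).
\]
With $t=s/(1+s/2)$, this is the stated equation. Its solution is unique, because $P(t)/t$ is strictly decreasing on $(0,2]$ by (t4).
\end{proof}

\section{Some examples}\label{V}
In both examples the amplitude $c_2$ of the random part tends to zero \emph{after} $n\to\infty$. By the Lipschitz dependence of $R_\varphi$ on $\varphi$, the limits are then computed from the smooth symbols $f_i^0$. The values below are evaluations of the formulas, not simulations.\\

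$\bullet$ \textbf{Example 1.} Test 3 of \cite{src} uses $f_1^0=e_1$ and $f_2^0=3e_{-2}$, and for $g=2$ it reports $N_n(0.1)=0$. Here $|F|\equiv3$, so $\rho=\mathcal M=3$ and
\[
D(r)=1-\frac{\alpha\log4}{\log(3/(2r))},\qquad r<\tfrac32\,4^{-\alpha}.
\]
For $\alpha=1$ this gives $D(0.1)=1-\log4/\log15\approx0.488$. An arbitrarily small random change of the symbols of this regularity thus replaces a count of zero by a power of $n$.\\

$\bullet$ \textbf{Example 2.} Let $m=1$ and $f_1^0=1+ae_1$, with $0<|a|<1$. Then $\rho=\sqrt{1+|a|^2}$ and $\mathcal M=1$. So $M(d)$ is not constant. The leading eigenvalues are governed by the $L^2$ spectral radius of the subdivision operator, and those of rank $n^d$ with $d$ near $1$ by the geometric mean of the symbol.

\section{Conclusion and future works}\label{VI}
For complex Gaussian symbols of finite regularity and without zeros, the eigenvalues of a product of $g$-Toeplitz matrices obey a fractal Weyl law, with matching upper and lower bounds at every scale $n^d$, $0<d<1$. In particular, on $\Omega_0$ the cluster at zero is almost surely not a strong one, however large $\alpha$ is.

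Several questions remain open. We have not proved almost sure convergence in Theorem \ref{main}, nor that $N_n(r)$ stays bounded for $r>r_*$. For $d>d_*$ we have the variational formula and two-sided bounds, but no closed form in general, and we do not know whether equally spaced windows remain optimal. Finally, the lower bound uses both the absence of zeros and the rotation invariance of the coefficients, so symbols with zeros and real-valued symbols require further work.

\end{document}
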